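# A short proof of the linear-to-exponential transition of RandomWalkSAT for long clauses

Claude

*Autonomous unpublished manuscript*

**Abstract.** The RandomWalkSAT procedure is analyzed on random $K$-SAT formulas with $N$ variables and $a\,2^KN/K$ clauses, where $K$ is a sufficiently large constant (depending on $a$ and on the required accuracy) and $N\to\infty$. We prove the transition at $a=1$ predicted by Semerjian and Monasson. For $a<1$, a solution is found with high probability after $(-\ln(1-a)+o_K(1))N/K$ flips. For $a>1$, the search is trapped with high probability for at least $\exp[(\zeta(a)-o_K(1))N/K]$ flips, where $\zeta(a)>0$ is the barrier height they proposed. The same constant gives the large-$K$ exponent of the formula-averaged probability of resolution within a long linear time. Earlier proofs were restricted to $a\le1/25$ and to $a\ge\mathrm{const}\cdot\ln^2K$. Small values of $K$ are not treated, and our upper bound on the trapping time has a larger exponent than the lower bound.

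## I. Introduction

Local search procedures try to satisfy a set of constraints by repairing one violated constraint at a time. They are hard to analyze on random inputs because they revisit their own decisions: a constraint met for the second time is no longer random. Physicists often neglect this memory and treat the number of violated constraints as a Markov chain.

Semerjian and Monasson [1] applied this approximation to RandomWalkSAT on random $K$-SAT. Their central claim is that the resolution time is linear in the number of variables below a ratio $\alpha_d$ of clauses per variable, and exponential above it. They do not prove it. At fixed $K\ge3$ it rests on simulations and approximate calculations. For large $K$ they conjecture that the approximation becomes exact, so that $\alpha_d\sim2^K/K$, with explicit formulas on both sides of the threshold.

This large-$K$ statement is the theorem proved here. It is formulated in Section II, where earlier work is reviewed. In Section III we show that the procedure seldom flips a variable twice, which gives the linear phase in a few lines. In Section IV we bound the generating function of the number of violated clauses, and deduce the relaxation curve and the exponential phase. Section V lists what remains unproved. The probability of a fast resolution above the threshold, which is not needed for the transition, is computed in the Appendix. A heuristic study parallel to [1] was made by Barthel, Hartmann and Weigt [2].

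## II. Definitions, earlier work and results

### A. The formulas and the procedure

A *possible clause* is a disjunction of $K$ literals on distinct variables, chosen among $N$. A random formula consists of $M=\lfloor\alpha N\rfloor$ independent, uniformly drawn possible clauses. Repeated clauses are regarded as distinct. We put
$$n=N/K,\qquad a=\alpha K/2^K .$$
The reduced ratio $a$ is called $\alpha^*$ in [1].

RandomWalkSAT [3] starts from a uniformly random configuration $\mathbf S_0$. At step $t\ge1$ it selects uniformly a clause violated by $\mathbf S_{t-1}$, draws uniformly a variable $v_t$ of this clause, and flips it to obtain $\mathbf S_t$. The *energy* $E_t$ is the number of clauses violated by $\mathbf S_t$. The run stops at $T_{res}=\min\{t:E_t=0\}$.

We write $\mathbb P$ and $\mathbb E$ for averages over both the formula and the run, and $\langle\cdot\rangle$ for averages over the run only. An event after a semicolon stands for multiplication by its indicator. "With high probability" (w.h.p.) refers to $N\to\infty$ at fixed $K$.

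### B. What was known

Linear resolution times have been proved for $K=3$ and $\alpha<1.63$ [4], and for $K=2$ and $\alpha<1$ [5]. For large $K$, the closest results are the following two, both stated for clauses in which a variable may be repeated.

* Coja-Oghlan and Frieze [6] proved linear time for $a\le1/25$, by tracking a partially revealed formula throughout the run.
* Coja-Oghlan, Haqshenas and Hetterich [7] proved exponential time for $a\ge\mathrm{const}\cdot\ln^2K$, by studying the overlaps of low-energy configurations.

Several of our ingredients are borrowed. The generating function and all the limiting formulas come from [1]. Deferred decisions for first flips, expansion, Hall matchings, and the closure of a set of clauses under large overlaps are all used in [6]. Building matchings on line in an expander goes back to Feldman, Friedman and Pippenger [8]. Computing a high moment with independent replicas is a standard device.

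The simplification is that we never follow what repeated flips do. We prove once, for a fixed formula and any starting point, that they are rare, and then take a union bound over the times at which they occur. The same two estimates serve on both sides of the threshold, and the geometry of the solution set plays no role.

### C. Statement of the results

For $|w|<1$ let $\mathrm{Li}_2(w)=\sum_{j\ge1}w^j/j^2$, and define
$$f(w)=\mathrm{Li}_2(w)-aw,\qquad \zeta(a)=-\min_{0\le w<1}f(w).$$
The function $f$ is strictly convex on $[0,1)$, with $f'(0)=1-a$ and $f'(1^-)=+\infty$. For $a>1$ its minimum is therefore reached at a point $w^*\in(0,1)$, and $\zeta(a)>0$.

**Theorem.** *Fix $a>0$, $\varepsilon>0$ and $s\ge1$. The following holds for every $K\ge K_0(a,\varepsilon,s)$.*

*(i) W.h.p., $|E_t/n-(a-1+e^{-t/n})|\le\varepsilon$ for all $t\le\min(sn,T_{res})$.*

*(ii) If $a<1$, then w.h.p. $|T_{res}/n+\ln(1-a)|\le\varepsilon$.*

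*(iii) If $a>1$, then w.h.p.*
$$e^{(\zeta(a)-\varepsilon)n}\le T_{res}\le N^2K^N,$$
*and $E_t\ge(a-1-\varepsilon)n$ for all $t\le e^{cn}$, where $c=c(a,\varepsilon)>0$.*

*(iv) If $a>1$ and $s\ge s_0(a,\varepsilon)$, then $|n^{-1}\ln\mathbb P(T_{res}\le sn)+\zeta(a)|\le\varepsilon$ for large $N$.*

The proofs also locate the threshold uniformly in the ratio.

**Corollary.** *For every $\delta\in(0,1)$ there are $K_0$ and $c>0$ such that, for $K\ge K_0$, w.h.p. $T_{res}\le4n/\delta$ if $a\le1-\delta$, and w.h.p. $T_{res}\ge e^{cn}$ if $a\ge1+\delta$.*

In the variables of [1, Sec. IV F], $t^*=t/(an)$ and $\varphi_0^*=E_t/(an)$. Part (i) is then their relaxation curve, with plateau $1-1/a$, and (ii) is their resolution time. The substitution $w=1-e^y$ identifies $-\zeta(a)$ with their exponent:
$$\bar\zeta^*=\int_0^{\ln(1-w^*)}\frac{y-a(e^y-1)}{e^{-y}-1}\,dy=f(w^*).$$

Throughout the proofs, constants such as $s,w,\varepsilon,r,A$ are fixed first. Then $K$ is taken large, and finally $N$.

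## III. Repeated flips and the linear phase

### A. Expansion of the formula

Set
$$\lambda=\lceil K/\sqrt{\ln K}\rceil,\qquad B=\lceil n/\sqrt K\rceil,\qquad\Lambda=\lfloor nK^{1/4}\rfloor .$$
A set of $j$ clauses is *deficient* if it involves fewer than $(K-\lambda)j$ variables. A formula is *expanding* if it has no deficient set of size at most $3B$.

**Lemma 1.** *For large $K$ and any $a\le K$, the random formula is expanding w.h.p.*

*Proof.* Draw the $Kj$ variables of $j$ given clauses one at a time. Each repeats an earlier one with conditional probability at most $2j/n$, and deficiency requires $\lambda j$ repetitions. A deficient set of size $j$ thus exists with probability at most
$$\binom Mj2^{Kj}(2j/n)^{\lambda j}\le\Big[2eK\,4^K(2j/n)^{\lambda-1}\Big]^j.\tag{1}$$
For $j\le4B$ we have $2j/n\le9/\sqrt K$. The bracket is then below $e^{-AK}$ for any constant $A$, once $K$ is large. It also tends to $0$ as $N\to\infty$ at fixed $j$. By dominated convergence, the sum over $j\le3B$ tends to $0$. ∎

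### B. Variables are seldom flipped twice

A clause selected at step $t$ stays satisfied until $v_t$ is flipped again. This gives the following rule.

> **Last-flip rule.** In any interval of time, the steps that flip a variable for the last time in that interval select distinct clauses.

**Lemma 2.** *Fix $r\in(0,1)$ and $A>0$, and let $K$ be large. Take any expanding formula, any starting configuration, any set $U$ of at most $\Lambda$ variables, and an integer $\ell\in[n,\Lambda]$. Call a step a* return *if its variable lies in $U$ or has been flipped before. The probability of more than $r\ell$ returns up to time $\ell$ is at most $e^{-An}$.*

*Proof.* Cut the time into at most $2\ell/B$ blocks of at most $B$ steps, and consider one block.

*Giving variables to clauses.* We maintain a set $Z$ of clauses, empty at the start of the block, whose set of variables is denoted $V(Z)$. When a clause outside $Z$ is selected, and before $v_t$ is drawn, we add it to $Z$. We then keep adding any clause with at least $2\lambda$ variables in $V(Z)$, until none is left.

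Suppose that $i$ selected clauses and $i'$ other clauses have been added. As long as $i+i'\le3B$, expansion gives
$$(K-\lambda)(i+i')\le|V(Z)|\le Ki+(K-2\lambda)i',$$
that is, $i'\le i\le B$. Since $Z$ grows one clause at a time, its size never exceeds $2B$.

By expansion and Hall's marriage theorem, the clauses added during one step can be given disjoint sets of $K-\lambda$ of their own variables. Discard from these sets the variables that were in $V(Z)$ before the step. Each clause loses fewer than $2\lambda$ variables, and we say that it *owns* the others. In this way every selected clause owns at least $K-3\lambda$ of its variables, and no variable has two owners in the block.

*Bad steps.* Let $U'$ consist of $U$ and the variables flipped before the block, so that $|U'|\le2\Lambda$. A clause is *heavy* if it has at least $2\lambda$ variables in $U'$. Any $h\le3B$ heavy clauses satisfy
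$$(K-\lambda)h\le2\Lambda+(K-2\lambda)h,$$
whence $h\le2\Lambda/\lambda\le rB/12$. So there are at most $rB/12$ heavy clauses.

Call step $t$ *bad* if the selected clause does not own $v_t$, or if this clause is not heavy and $v_t\in U'$. Given the past, a step is bad with probability at most $5\lambda/K$.

*Counting returns.* Let $\beta$ be the number of bad steps in the block. A flip made by the owner of a variable always changes it in the same direction. Hence, of two consecutive flips of one variable, at least one is bad. It follows that the number of steps in the block exceeds the number of distinct flipped variables by at most $2\beta$.

Every return is of one of three kinds.

* It repeats a variable of the block. There are at most $2\beta$ such steps.
* It selects a heavy clause. By the last-flip rule there are at most $2\beta+rB/12$ such steps.
* It flips a variable of $U'$ from a clause that is not heavy. There are at most $\beta$ such steps.

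Summing over the blocks, more than $r\ell$ returns require more than $r\ell/6$ bad steps. This has probability at most $2^\ell(5\lambda/K)^{r\ell/6}$, which is below $e^{-An}$ because $\lambda/K\to0$. ∎

### C. Discovery of clauses and linear resolution time

In the *Poisson formula*, each possible clause occurs an independent Poisson number of times, with equal means adding up to $\alpha N$. Conditioning on a total of $M$ clauses gives back the original formula, and this event has probability of order $N^{-1/2}$. Exponentially small probabilities therefore transfer to the original formula. We use the Poisson formula for all such estimates, and apply Lemma 1 only after the transfer.

A clause is *discovered* when it is violated for the first time. Given the run and the clauses discovered so far, the formula is still Poisson on the possible clauses that no visited configuration violates.

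A fixed configuration violates on average $\alpha N2^{-K}=an$ clauses, of which $a$ contain a given variable. A clause discovered at step $t$ must contain $v_t$. Consequently:

* The number of clauses discovered at step $t$ is conditionally Poisson, with mean at most $a$.
* If $v_t$ is flipped for the first time, the mean is exactly $a$. Indeed, a possible clause that contains $v_t$ and is violated by $\mathbf S_t$ was then satisfied at all earlier times.

In particular, the number $D_T$ of clauses discovered up to time $T$ is stochastically dominated by a Poisson variable of mean $a(n+T)$.

This already proves the first half of the Corollary. Let $a\le1-\delta$ and $T=\lceil4n/\delta\rceil$. Apply Lemma 2 with $U=\emptyset$ and $r=\delta/2$. Outside an event of vanishing probability, a run lasting $T$ steps flips at least $(1-\delta/2)T$ distinct variables. By the last-flip rule it selects at least as many distinct clauses, so
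$$D_T\ge(1-\delta/2)T\ge a(n+T)+n .$$
This is exponentially unlikely. Hence $T_{res}<T$ w.h.p.

## IV. Generating function, relaxation and metastability

### A. A bound on the generating function

Fix $s\ge1$ and a horizon $T\le\Lambda$. The *window* $I$ consists of the last $\min(T,\lceil sn\rceil)$ steps up to $T$. A step is *single* if no other step up to $T$ flips the same variable.

Apply Lemma 2 from the start of the window, with $U$ the set of variables flipped earlier, $\ell=\lceil sn\rceil$, and $r/(4s)$ in place of $r$. If a step of $I$ is not single, then it is a return or the next flip of its variable is a return in $I$. So on any expanding formula, and from any starting point,
$$\mathrm{Prob}\big(T_{res}\ge T\text{ and more than }rn\text{ steps of }I\text{ are not single}\big)\le e^{-An}.\tag{2}$$

In Section IV C, part of the formula will be known in advance. We therefore allow for a set $R$ of possible clauses whose multiplicities are given. Step $t$ is *clear* if $R$ contains at most a fraction $1/K$ of the possible clauses that contain $v_t$ and are violated by $\mathbf S_t$. Let $\mathcal G$ be the event that $T_{res}\ge T$ and that all but at most $rn$ steps of $I$ are both single and clear.

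**Lemma 3.** *Fix $a,\varepsilon>0$, $s\ge1$ and $0<|w|<1$, and put $z=1-w$. If $r$ is small enough and $K$ is large, the Poisson formula satisfies the following bounds for any fixed starting configuration.*

*(a) If $R=\emptyset$ and $T\le sn$, then*
$$\mathbb E[z^{E_T};\mathcal G]\le\exp\big\{n\big(f(w)-\mathrm{Li}_2(we^{-T/n})+\varepsilon\big)\big\}.$$

*(b) If $w>0$ and $T\ge sn$, then for any $R$, conditionally on the clauses in $R$,*
$$\mathbb E[z^{E_T};\mathcal G]\le\exp\big\{n\big(f(w)+ae^{-s}+\varepsilon\big)\big\}.$$

*For $w>0$ the same bounds hold, with the same $r$ and $K$, at every reduced ratio larger than $a$.*

*Proof.* There are at most $(e(s+1)/r)^{rn}\le e^{\varepsilon n/2}$ sets $J\subseteq I$ with $|I\setminus J|\le rn$. It suffices to fix $J$ and prove the bounds, with $\varepsilon/2$, on the event that $T_{res}\ge T$ and all steps of $J$ are single and clear.

We *abort* the run when a step of $J$ is not clear, when a step of $J$ draws a variable flipped before, or when any step draws the variable of an earlier step of $J$. Each of these is decided as soon as $v_t$ is drawn. Below, the constants in $O(\cdot)$ depend only on $a,s,w$.

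*Sealed clauses.* At a step of $J$, we reveal only the number of newly discovered clauses outside $R$, and keep these clauses *sealed*. In case (a) we also seal the clauses violated at time $0$. All other clauses are read when they are discovered.

A sealed clause is read when it is selected. Once $v_t$ is drawn, we ask whether each other sealed clause contains it, and read those that do. Every sealed clause is thus currently violated, and the revealed information is enough to carry on the run.

Just before step $t$, the sealed clauses are conditionally independent, because each question concerned one clause only. A clause sealed at step $j$ is uniform among the possible clauses outside $R$ that are violated by $\mathbf S_j$, contain $v_j$, and avoid $X=\{v_{j+1},\dots,v_{t-1}\}$. For $j=0$ the condition on $v_j$ is dropped.

Suppose that step $t\in I$ does not abort, so that $v_t\ne v_j$. Let $p$ be the conditional probability that such a clause, other than the selected one, contains $v_t$.

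If $R=\emptyset$, then $p=0$ when $v_t\in X$, which is impossible for $t\in J$. Otherwise $p=(K-1)/(N-1-|X|)$, or $K/(N-|X|)$ if $j=0$.

For general $R$, the clauses avoiding $X$ make up a fraction at least $(1-|I|/(N-K))^K\ge e^{-2s}$ of those that contain $v_j$ and are violated by $\mathbf S_j$. Step $j$ was clear, so excluding $R$ multiplies $p$ by at most $(1-e^{2s}/K)^{-1}$. For large $K$ we conclude that
$$p\le\frac{1+r}n\ \text{ always},\qquad p\ge\frac{1-r}n\ \text{ if }t\in J\text{ and }R=\emptyset.\tag{3}$$

*Weights.* Put $z_+=\max(1,z)$ and $z_T=z$. Going backwards through the window, define
$$z_{t-1}=\begin{cases}\max\{\,p+(1-p)z_t:\ |np-1|\le r\,\},&t\in J,\\ \max\{\,pz_++(1-p)z_t:\ 0\le np\le1+r\,\},&t\notin J.\end{cases}$$
All these numbers lie between $z$ and $1$. A step of $J$ multiplies $1-z_t$ by $1-(1\pm r)/n$. Each of the at most $rn$ other steps changes it by $O(1/n)$. Hence
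$$1-z_t=we^{-(T-t)/n}+O(r).\tag{4}$$

A discovered clause is *retired* once a later step of $J$ flips one of its variables. It then stays satisfied unless the run aborts. At time $t$, give weight $z_t$ to each sealed clause, weight $1$ to each retired clause, and weight $z_+$ to every other discovered clause. Let $W_t$ be the product of the weights. Set $W_t=0$ if the run has aborted or if $T_{res}<t$.

On the event under study,
$$z^{E_T}\le W_T .$$
For $z<1$ this holds because all sealed clauses are violated. For $z>1$ it holds because no violated clause is retired.

*One step.* Condition on the past, on the selected clause, and on a variable $v_t$ that does not abort the run. By (3) and the definition of $z_{t-1}$, the expected new weight of each other sealed clause is at most its old weight $z_{t-1}$. When $z<1$ this uses only the upper bound in (3). The weights of the other clauses already read do not increase.

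Suppose that $t\in J$. The selected clause had weight at least $z_{t-1}$, and is now retired. The number of new sealed clauses is an independent Poisson variable with mean between $a(1-1/K)$ and $a$. Therefore
$$\mathbb E[W_t\mid\text{past}]\le W_{t-1}\exp\{-\ln z_{t-1}-a(1-z_t)+O(1/K)\}.\tag{5}$$

Suppose that $t\in I\setminus J$. The selected clause contributes a factor at most $z_+/z_{t-1}$, and the new clauses contribute at most $e^{a(z_+-1)}$. The exponential in (5) is then replaced by $e^{O(1)}$.

*Summation.* Put $u=|I|/n$. By (4), the exponents add up to
$$n\int_0^u\big(-\ln(1-we^{-y})-awe^{-y}\big)\,dy+O(rn)=n\big(f(w)-f(we^{-u})+O(r)\big).\tag{6}$$
In case (a), the initial factor is $\mathbb EW_0=e^{-an(1-z_0)}=e^{-n(awe^{-u}+O(r))}$. In case (b), $W=1$ at the start of the window, and $-f(we^{-u})\le ae^{-s}$. Both bounds follow for small $r$.

Finally, if $w>0$ then $z_t\le z_+=1$. Raising the ratio can then only decrease the factors due to new clauses. ∎

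### B. Relaxation and resolution time

Put $x(u)=a-1+e^{-u}$. Uniformly in $u\ge0$,
$$f(w)-\mathrm{Li}_2(we^{-u})=-x(u)\,w+O(w^2),\qquad\ln z=-w+O(w^2).$$
Apply Lemma 3(a) with $w=\eta$ and with $w=-\eta$, and with $\eta^2$ in place of $\varepsilon$. Markov's inequality gives, for $T\le sn$,
$$\mathbb P\big(\mathcal G,\ |E_T/n-x(T/n)|>\varepsilon\big)\le2e^{-n(\varepsilon\eta-O(\eta^2))}.$$
This is exponentially small for small $\eta$. Summing over $T\le sn$, and using (2) and Lemma 1, proves part (i).

For $a<1$, the function $x$ is strictly decreasing and vanishes at $u_0=-\ln(1-a)$. We may assume that $\varepsilon<u_0$. Use (i) with $s>u_0+\varepsilon$ and with a tolerance smaller than both $x(u_0-\varepsilon)$ and $-x(u_0+\varepsilon)$. The energy then cannot vanish before time $(u_0-\varepsilon)n$. It would be negative if the run lasted beyond $(u_0+\varepsilon)n$. This proves part (ii).

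### C. Lifetime of the metastable state

Over exponential times we can no longer rely on undiscovered clauses. We need instead a bound valid for all $2^N$ starting configurations at once, and we obtain it from a high moment.

**Lemma 4.** *Fix $a,\varepsilon>0$ and $w\in(0,1)$, put $z=1-w$, and let $K$ be large. At any reduced ratio in $[a,K]$, the formula satisfies w.h.p.*
$$\langle z^{E_T};T_{res}\ge T\rangle\le e^{n(f(w)+4\varepsilon)}\qquad\text{for all }T\ge0.$$

*Proof.* Choose $s\ge1$ with $ae^{-s}\le\varepsilon$. Both bounds of Lemma 3 are then at most $\theta=e^{n(f(w)+2\varepsilon)}$. Put $L=K^2$ and $A=|f(w)|+1$, so that $Le^{-An}\le\theta$ for large $N$. It suffices to prove the bound $2\theta e^{\varepsilon n}$.

*Short times.* For $T\le\Lambda$, Lemma 3 with $R=\emptyset$ and (2) give
$$\mathbb E[z^{E_T};\,T_{res}\ge T,\text{ formula expanding}]\le2\theta.$$
Markov's inequality and a union bound over $T\le\Lambda$ settle this range.

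*Long times.* For a run started at $\mathbf S$, let
$$Q(\mathbf S)=\langle z^{E_\Lambda};T_{res}\ge\Lambda\rangle_{\mathbf S}.$$
By the Markov property at time $T-\Lambda$, it remains to bound $\max_{\mathbf S}Q(\mathbf S)$.

Fix $\mathbf S$. Run $L$ independent replicas from $\mathbf S$ on the same Poisson formula, one after another, each for at most $\Lambda$ steps. Let $R_j$ be the set of possible clauses violated somewhere along replicas $1,\dots,j-1$. Let $X_j$ be the value of $z^{E_\Lambda}\mathbf 1_{\mathcal G}$ for replica $j$, where $\mathcal G$ is defined with $T=\Lambda$ and $R=R_j$. Given the earlier replicas and the clauses in $R_j$, the formula is still Poisson outside $R_j$. So Lemma 3(b) gives
$$\mathbb E[X_1\cdots X_L]\le\theta^L.\tag{7}$$

Now fix an expanding formula and the first $j-1$ replicas. For each $i<j$, apply Lemma 2 to replica $j$, with $\ell=\Lambda$, with $1/8$ in place of $r$, and with $U$ the set of variables flipped by replica $i$. Every time $t$ in the window is at least $3\Lambda/4$. So, outside an event of probability $e^{-An}$, at each such time at least $t-2\Lambda/8\ge\Lambda/2$ variables outside $U$ have been flipped exactly once.

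A possible clause that is violated by $\mathbf S_t$ and contains one of these variables is satisfied throughout replica $i$. Among the possible clauses that contain $v_t$ and are violated by $\mathbf S_t$, the fraction lying in $R_j$ is therefore at most
$$L\Big(1-\frac{\Lambda/2-1}N\Big)^{K-1}\le K^2e^{-K^{1/4}/3}\le\frac1K .$$
Thus all steps of the window are clear.

Combine this with (2) and with $z^{E_\Lambda}\le1$. The conditional mean of $X_j$ is at least $Q(\mathbf S)-Le^{-An}\ge Q(\mathbf S)-\theta$, whatever the earlier replicas did. If $Q(\mathbf S)>2\theta e^{\varepsilon n}$, it follows that $\langle X_1\cdots X_L\rangle\ge(\theta e^{\varepsilon n})^L$. Comparison with (7) yields
$$\mathbb P\big(\text{formula expanding},\ Q(\mathbf S)>2\theta e^{\varepsilon n}\big)\le e^{-\varepsilon nL}=e^{-\varepsilon KN}.$$
For large $K$, the sum over the $2^N$ configurations $\mathbf S$ is still exponentially small. ∎

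Let $a>1$, and assume without loss of generality that $\varepsilon<\min(a-1,\zeta(a))$. Apply Lemma 4 with a small $\varepsilon'$. For a typical formula, the probability that the energy drops to $xn$ or below within $T$ steps is at most
$$(T+1)\exp\big\{n\big(f(w)-x\ln(1-w)+4\varepsilon'\big)\big\}.\tag{8}$$
Taking $x=0$ and $w=w^*$ gives the lower bound on $T_{res}$ in part (iii). For $x=a-1-\varepsilon$ we have $f(w)-x\ln(1-w)=-\varepsilon w+O(w^2)$. A small $w$ then gives the lower bound on the energy.

For the upper bound in (iii) we use the theorem of Achlioptas and Peres [9]: there is an absolute constant $C$ such that the random formula is satisfiable w.h.p. when $\alpha\le2^K\ln2-CK$. As in [3], fix a solution. Each step moves towards it with probability at least $1/K$. Any $N$ consecutive steps thus end the run with conditional probability at least $K^{-N}$, and $T_{res}\le N^2K^N$ w.h.p. This completes part (iii).

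The second half of the Corollary follows from (8) with $a=1+\delta$, since Lemma 4 covers all reduced ratios from $1+\delta$ to $K$. Beyond $K$, the expected number of solutions $2^N(1-2^{-K})^M$ tends to $0$, so w.h.p. the run never stops.

## V. Conclusion and open questions

For long clauses, RandomWalkSAT passes from linear to exponential time at $\alpha=(1+o_K(1))2^K/K$. The large-$K$ formulas of [1] for the relaxation curve, the plateau, the linear resolution time and the probability of a fast resolution are correct.

Two parts of the picture of $K$-SAT drawn in [1] are not established here. First, we do not prove that a single critical ratio exists at fixed $K$, and we say nothing about the numerical value $\alpha_d\simeq2.7$ for $K=3$. Second, [1] expects $\zeta(a)$ to be the exact exponent of the escape time, whereas we obtain it only as a lower bound. A version of part (iv) valid from every starting point of a typical formula would give the equality.

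## Appendix: Probability of resolution in linear time

We prove part (iv). Here $a>1$ and $\zeta=\zeta(a)$.

**Upper bound.** Lemma 1 does not give an exponentially small failure probability, so we first remove a few clauses. Take $A=\zeta+1$. By (1), outside an event of probability $2e^{-An}$, no deficient set has size between $n/K$ and $4B$. Let $Z_0$ be a largest deficient set of size at most $4B$, or the empty set if there is none. Then $|Z_0|<n/K\le B$. The other clauses form an expanding formula, because a disjoint union of deficient sets is deficient.

Fix a small $\eta>0$, and stop the run at the first time $\tau$ with $E_\tau\le\eta n$. Until then, each step selects a clause of $Z_0$ with probability at most $1/(\eta K)$. In the proof of Lemma 2, declare these steps bad as well, and take $Z$ and the heavy clauses outside $Z_0$. The count of returns is unchanged, and the probability of a bad step still tends to $0$ as $K$ grows. So (2) holds with $\tau$ in place of $T_{res}$.

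Lemma 3(a), used with $w=w^*$ and error $\eta$, now gives for the original formula and $T\le sn$
$$\mathbb P(\tau=T)\le O(\sqrt M)\,(1-w^*)^{-\eta n}e^{n(-\zeta+\eta)}+3e^{-An}.$$
Since $\tau\le T_{res}$, summing over $T$ proves the upper bound when $\eta$ is small.

**Lower bound.** We first use the Poisson formula. Take $T=\lfloor sn\rfloor$, $R=\emptyset$ and $J=\{1,\dots,T\}$ in the construction of Lemma 3. The run now aborts at its first repeated flip, and until then the violated clauses are exactly the sealed ones. By the conditional law of the selected clause, each step aborts with probability at most $1/K+T/(N-T)$. This is below any fixed $r>0$ when $K$ is large.

Put $w=(1+w^*)/2$, and redefine
$$z_t=1-w\big(1-(1-r)/n\big)^{T-t}.$$
The lower bound in (3) gives $p+(1-p)z_t\ge z_{t-1}$. The computation leading to (5) is therefore reversed. As long as the run has neither stopped nor aborted,
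$$\mathbb E[z_t^{E_t};\text{no abort}\mid\text{past}]\ge z_{t-1}^{E_{t-1}}\,\frac{(1-r)\,e^{-a(1-z_t)}}{z_{t-1}}.$$
Define
$$\gamma_t=-an(1-z_0)+\sum_{j=1}^t\big(\ln(1-r)-a(1-z_j)-\ln z_{j-1}\big).$$
As in (6),
$$\gamma_t/n=f(we^{-(T-t)/n})-\mathrm{Li}_2(we^{-s})+O(r),\qquad0\le\mathrm{Li}_2(we^{-s})\le2e^{-s}.$$

Let $Y_t=z_t^{E_t}e^{-\gamma_t}$ before an abort, and $Y_t=0$ from then on. Stopped at $\min(T,T_{res})$, this process is a submartingale with $\mathbb EY_0=1$. Its final value therefore has mean at least $1$.

Since $z_T\le1-w^*$, Lemma 3(a), used with $w^*$ and error $\eta$, bounds the contribution of $\{T_{res}>T\}$ to this mean by
$$\exp\big\{n\big(f(w^*)-f(w)+2e^{-s}+\eta+O(r)\big)\big\}.$$
As $f(w)>f(w^*)$, this is below $1/2$ when $s$ is large and then $\eta$ and $r$ are small. On $\{T_{res}\le T\}$ the final value is at most $e^{n(\zeta+2e^{-s}+O(r))}$, because $f\ge-\zeta$ on $[0,1)$. Hence, for $s\ge s_0(a,\varepsilon)$ and small $r$,
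$$\mathbb P(T_{res}\le T)\ge2e^{-(\zeta+\varepsilon/2)n}.$$

It remains to return to the original formula. By the Poisson bound on $D_T$, there is $C=C(a,s,\varepsilon)$ such that the event $\{T_{res}\le T,\ D_T\le Cn\}$ has probability at least $e^{-(\zeta+\varepsilon/2)n}$. Condition on such a run and on its discovered clauses. The number of other clauses is Poisson with mean $M+O(n)$. By Stirling's formula it equals $M-D_T$ with probability at least
$$\mathrm{const}\cdot M^{-1/2}e^{-O(n^2/M)}=\mathrm{const}\cdot M^{-1/2}e^{-O(2^{-K})n}\ge e^{-\varepsilon n/2}.$$
So, with probability at least $e^{-(\zeta+\varepsilon)n}$, the Poisson formula has exactly $M$ clauses and $T_{res}\le sn$. Conditioning on the total being $M$ can only increase this probability. ∎
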